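# An Instrumented Synthetic Business Cycle: Optimal Rates and the Longest Feasible Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Xi and Xie (2025) predict a nonstationary counterfactual by filtering each series and then matching the cycles. Their unbiasedness theorem covers a fixed number of donors, a fixed horizon and stationary cycles, and its proof requires a perfect pre-treatment fit. We give a closed-form estimator that needs none of these conditions. The units and the common factors may have arbitrary non-explosive autoregressive roots, and the factors may also contain an arbitrary bounded component. With $T$ pre-treatment periods, the error at horizon $k$ equals that of an efficient unbiased oracle up to a relative remainder of order $\sqrt{k/m}$, however large the donor pool is. Here $m=T$ if the bounded component has short memory, $m=T/\log T$ if it is only stationary, and $m=\sqrt T$ if it is unrestricted. One estimator attains all three rates, and none of them can be improved. We also obtain intervals for the average treatment effect that are valid with or without cointegration.

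## 1 Introduction

Events such as a reunification or a change of sovereignty have consequences that last for decades. They also tend to follow unusual periods, such as a long boom or a prolonged slump. A theory of macroeconomic counterfactuals should therefore allow common shocks that are far from stationary, and it should say how far beyond the event the counterfactual can be estimated.

Shi, Xi and Xie (2025), henceforth SXX, point out that matching trending outcomes can produce a spurious synthetic control. They remove each unit's trend with the Hamilton (2018) filter and match only the cycles. Their Theorem 1 states that the prediction error is a combination of idiosyncratic shocks plus $o_p(1)$, and that the prediction is consistent when these shocks are absent. The number of donors $N$ is fixed, the horizon is at most that of the filter, and consistency of the filter is assumed. They leave open the case of diverging $N$ and inference over a long post-treatment period.

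We strengthen both parts of that theorem and address both questions. Our estimator fits the filter and the factor loadings together, using some donors as instruments for others.

- The expansion holds without perfect fit, stationary cycles or a consistent univariate filter. There is no upper limit on $N$. The leading term has mean zero given the factor path, and its weights minimize the variance subject to that property.
- The relative remainder at horizon $k$ is $O_p(\sqrt{k/m})$, uniformly over non-explosive roots of any location and multiplicity. The scale $m$ depends only on the bounded component of the factors, as shown below.
- Each rate is minimax. The oracle can be matched uniformly if and only if $k=o(m)$.
- Without idiosyncratic shocks, the counterfactual is recovered exactly, in finite samples and at every horizon.

| Bounded component of the factors | Optimal relative remainder | Horizons at which the oracle is attained |
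|---|---|---|
| Absent, or short memory | $(k/T)^{1/2}$ | $k=o(T)$ |
| Strictly stationary, any dependence | $(k\log T/T)^{1/2}$ | $k=o(T/\log T)$ |
| Unrestricted | $k^{1/2}T^{-1/4}$ | $k=o(\sqrt T)$ |

**Literature review.** Masini and Medeiros (2021, 2022) justify regression in levels when the treated unit is cointegrated with the donors. Chernozhukov, Wüthrich and Zhu (2018) handle nonstationarity by restricting its heterogeneity across units. The closest successor to SXX is the harmonic synthetic control of Liu and Xu (2026a), which interpolates between matching levels and matching differences. Its error is bounded through a weight-estimation term and a forecasting term. Liu and Xu (2026b) and Spruk (2026) construct intervals from held-out donors and held-out periods, respectively. We know of no earlier oracle expansion or minimax rate that covers common and unit-specific stochastic trends together.

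The bias of synthetic control under imperfect fit was established by Ferman and Pinto (2021), and Ferman (2021) shows that many donors can remove it. Instrumenting one proxy of a factor by another goes back to Madansky (1964). Shi et al. (2021) and Fry (2024) use this device for synthetic control. The theory of Shi et al. requires a stationary gap between the treated unit and its synthetic control, which excludes unit-specific stochastic trends. Our variance estimator follows Ihara and Kano (1986), and our oracle weights are those of Bartlett (1937). Gonçalves and Ng (2024) show that exploiting serial dependence improves imputation, and Ing, Lin and Yu (2009) study multistep forecasts of a single unit-root series.

The proofs borrow four ideas. These are the block small-ball method of Simchowitz et al. (2018), the expression of a future state through past states (Ghai et al., 2020; Tsiamis and Pappas, 2020), the averaging of a recurrence over its step length (Chen et al., 2016), and the log-determinant argument of Lai and Wei (1982).

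**Organization.** Section 2 sets out the model and the difficulties with filtering first. Section 3 gives the estimator and the results. Section 4 concludes, and the Appendix contains the proofs.

## 2 Synthetic Business Cycle Method

### 2.1 Setup and Procedure

Unit $1$ is treated from date $T+1$ onward, and units $2,\dots,N+1$ are donors. Outcomes are recorded from date $1-q$. For $t\ge1$, the untreated outcomes satisfy

$$
Y_{i,t}(0)=\underbrace{\mu_i(t)+\sum_{j=1}^q\alpha_{i,j}Y_{i,t-j}(0)}_{\text{trend}}+\underbrace{\lambda_i'f_t+\varepsilon_{i,t}}_{\text{cycle}}, \tag{1}
$$

where $\mu_i$ is a polynomial of degree at most $d$ and $f_t\in\mathbb R^L$ is unobserved. The goal is to predict $Y_{1,T+1}(0),\dots,Y_{1,T+k}(0)$. The treated outcomes $Y_{1,t}(1)$ are unrestricted.

The specification of SXX, with filter horizon $h$ and $p$ lags, is the case $d=0$, $q=h+p-1$ and $\alpha_{i,j}=0$ for $j<h$. They estimate each trend by a univariate regression. They then regress the treated unit's residual on the donors' residuals to obtain weights $\hat w_i^{\rm SXX}$. For $T<t\le T+h$, their theorem states that

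$$
\hat Y^{\rm SXX}_{1,t}-Y_{1,t}(0)=\sum_{i\ge2}\hat w^{\rm SXX}_i(\varepsilon_{i,t}-\varepsilon_{1,t})+o_p(1). \tag{2}
$$

### 2.2 Imperfect Fit and Persistent Factors

The proof of (2) assumes that the pre-treatment cycles are matched exactly, and this cannot simply be dropped. Let $h=p=1$ and $Y_{i,t}(0)=f_t+\varepsilon_{i,t}$, with independent random signs $f_t$ and standard normal $\varepsilon_{i,t}$. Both numbered assumptions of SXX hold. The law of large numbers gives $\hat w_i^{\rm SXX}\to_p1/(N+1)$, so the remainder in (2) is

$$
-(f_t+\varepsilon_{1,t})/(N+1)+o_p(1).
$$

The prediction is therefore biased given the factor. This is the attenuation described by Ferman and Pinto (2021).

A second difficulty arises when $f_t$ is persistent. The cycle is then generally correlated with the lagged outcomes, and a univariate regression does not recover the trend in (1). The factors must be controlled for while the filter is fitted.

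## 3 Instrumented Synthetic Business Cycle

### 3.1 Procedure

Fix three disjoint groups $G_1,G_2,G_3$ of $L$ donors each. Section 3.3 shows how to select them, and $L$, from the data. For a group $G$, let $Y_{G,t}$ and $\varepsilon_{G,t}$ stack its outcomes and shocks, and let $\Lambda_G$ have rows $\lambda_l'$, $l\in G$. Let $\mathcal J$ be the set of donors outside $G_1$.

For unit $i$, let $G$ and $H$ be the first two of the three groups that do not contain $i$. Thus $G=G_1$ for the treated unit and for every $i\in\mathcal J$. Let $x_{i,t}$ contain $1,t,\dots,t^d$ and $q$ lags of each unit in $\{i\}\cup G\cup H$. Put $W_{i,t}=(x_{i,t}',Y_{G,t}')'$. Eliminating $f_t$ from (1) gives

$$
Y_{i,t}(0)=\theta_i'W_{i,t}+r_{i,t},\qquad r_{i,t}=\varepsilon_{i,t}-\omega_i'\varepsilon_{G,t},\qquad \omega_i=(\Lambda_G')^{-1}\lambda_i. \tag{3}
$$

In $\theta_i$, the coefficient on $Y_{G,t}$ is $\omega_i$, and the coefficients on the unit's own lags are the $\alpha_{i,j}$.

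For a positive semidefinite $V$, write $\ell(x;V)=\sup\{(b'x)^2:b'Vb\le1\}$. This equals $x'V^{-1}x$ when $V$ is invertible. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Step 1.** For each unit, estimate (3) on $t=1,\dots,T$ by instrumental variables, with instruments $(x_{i,t}',Y_{H,t}')'$. Any solution $\hat\theta_i$ of the estimating equations may be used, and $\hat\theta_i=0$ if there is none. Set

$$
\hat r_{i,t}=Y_{i,t}(0)-\hat\theta_i'W_{i,t},\qquad \hat\sigma_i^2=T^{-1}\sum_{t=1}^TY_{i,t}\hat r_{i,t}.
$$

**Step 2.** Keep a donor $i\in\mathcal J$ if $|\hat\omega_i|\le T$, $\hat\sigma_i^2\ge1/T$, $\sum_{t=1}^T\hat r_{i,t}^2\le T^2$, and its post-treatment leverage satisfies

$$
S_i=\sum_{t=T+1}^{T+k}\ell\Big(W_{i,t};\sum_{s=1}^TW_{i,s}W_{i,s}'\Big)\le1.
$$

Call the retained set $\hat{\mathcal J}$.

**Step 3.** For $i\in\hat{\mathcal J}$, set

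$$
\hat w_i=\frac{\hat\omega_1'\hat{\mathcal I}^{-1}\hat\omega_i}{\hat\sigma_i^2},\qquad 
\hat{\mathcal I}=\operatorname{diag}(\hat\sigma_l^{-2})_{l\in G_1}+\sum_{j\in\hat{\mathcal J}}\frac{\hat\omega_j\hat\omega_j'}{\hat\sigma_j^2}.
$$

If $\hat\sigma_l^2\le0$ for some $l\in G_1$, set all weights to zero.

**Step 4.** For $t=T+1,\dots,T+k$ in turn, compute

$$
\hat Y_{1,t}=\hat\theta_1'\hat W_{1,t}+\sum_{i\in\hat{\mathcal J}}\hat w_i\hat r_{i,t}.
$$

Here $\hat W_{1,t}$ is $W_{1,t}$ with the treated unit's post-treatment lags replaced by their predictions.

The first term in Step 4 tracks the factors through the group $G_1$. The second uses the remaining donors to reduce the noise that $G_1$ brings in. The procedure consists of $N+1$ regressions of fixed dimension. It uses no unit-root test, cointegration test or estimate of memory.

### 3.2 Theoretical Results

Write the factors as

$$
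f_t=g_t+Rs_t,\qquad s_t=\Phi s_{t-1}+Q\nu_t,\qquad s_t,\nu_t\in\mathbb R^{d_s}. \tag{4}
$$

The component $g_t$ is bounded but need not follow any model. The component $Rs_t$ may contain common stochastic trends. The bounded factors of SXX correspond to $R=0$.

Limits are taken as $T\to\infty$. The integers $L,q,d,d_s$ and the constants below are fixed. All other parameters are nonrandom and may vary with $T$, as may $N$ and $k$. The results are therefore uniform over the models allowed. Let $\mathcal G$ be the $\sigma$-field generated by the whole path of $g$ and by the initial values, which are unrestricted. Put $D=d+1+d_s+(2L+1)(q+1)$.

**Assumption 1.**

(i) No polynomial $a_i(z)=1-\sum_j\alpha_{i,j}z^j$ has a zero in $|z|<1$, and $\Phi$ has spectral radius at most one.

(ii) The $\varepsilon_{i,t}$ and the coordinates of the $\nu_t$, $t\ge1$, have mean zero, are mutually independent, and are independent of $\mathcal G$. Their variances are $\sigma_i^2\in[1/K,K]$ and $1$, respectively.

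(iii) Their fourth moments are uniformly bounded. If $N$ is unbounded, so are their moments of each fixed order.

This allows stable, local-to-unity, seasonal and repeated unit roots, which may differ across units. Cointegration may be present or absent.

**Assumption 2.**

(i) $|\lambda_i|\le K$ for all $i$, $\sum_{i\ge2}\lambda_i\lambda_i'\succeq(N/K)I$, and $\|\Lambda_{G_j}^{-1}\|\le K$ for $j=1,2,3$.

(ii) With probability tending to one, every unit vector $v\in\mathbb R^L$ satisfies

$$
|Q'R'v|^2+\min_{b_1,\dots,b_D}\frac1T\sum_{t=D+1}^T\Big(v'g_t-\sum_{j=1}^Db_j'g_{t-j}\Big)^2\ge\frac1K. \tag{5}
$$

Condition (5) excludes perfectly forecastable factors. It holds if $RQ$ is a fixed matrix of rank $L$. By the ergodic theorem, it also holds if $g$ is a fixed stationary ergodic process with a nonsingular innovation variance. Some such condition is needed: a factor that is constant before the event is absorbed by the intercept, so its loading cannot be learned.

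**Assumption 3.** $|g_t|^2\le K$ for all $t$, and one of the following holds.

(a) For some $\kappa\in[0,1/2]$, every coordinate $l$, all $t\ge n\ge1$ and all real $b_0,\dots,b_{n-1}$,
$$
E\Big(\sum_{s<n}b_sg_{l,t-s}\Big)^2\le Kn^{2\kappa}\sum_{s<n}b_s^2.
$$
In this case put $m=T^{1/(1+2\kappa)}$.

(b) $g$ is strictly stationary. In this case put $m=T/\log T$.

Case (a) with $\kappa=0$ covers mean-zero processes with bounded spectral density. With $\kappa=1/2$ it holds for every bounded path, by the Cauchy–Schwarz inequality. Beyond boundedness, Assumption 3 thus serves only to determine the rate.

Define the oracle weights and the oracle's one-period error by

$$
w_i=\lambda_1'\Big(\sum_{j\ge2}\frac{\lambda_j\lambda_j'}{\sigma_j^2}\Big)^{-1}\frac{\lambda_i}{\sigma_i^2},\qquad 
\xi_t=\sum_{i\ge2}w_i\varepsilon_{i,t}-\varepsilon_{1,t}.
$$

These weights minimize $\operatorname{Var}\xi_t$ subject to $\sum_{i\ge2}w_i\lambda_i=\lambda_1$, and $\operatorname{Var}\xi_t=\sigma_1^2+O(1/N)$.

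Write $1/a_1(z)=\sum_{j\ge0}\psi_jz^j$ and $\bar\psi_k^2=\sum_{j<k}\psi_j^2$. Let $\Psi$ be the $k\times k$ lower triangular matrix with entries $\psi_{t-s}$. Let $\hat Y$, $Y(0)$ and $\xi$ stack $\hat Y_{1,t}$, $Y_{1,t}(0)$ and $\xi_t$ over $T<t\le T+k$.

**Theorem 1.**

*(i) Suppose Assumptions 1–3 hold and $k=o(m)$. For every nonrandom nonzero $\pi\in\mathbb R^k$,*

$$
\pi'\{\hat Y-Y(0)\}=\pi'\Psi\xi+O_p\big(|\Psi'\pi|\sqrt{k/m}\big).
$$

*In particular,*

$$
\hat Y_{1,T+k}-Y_{1,T+k}(0)=\sum_{j<k}\psi_j\xi_{T+k-j}+O_p\big(\bar\psi_k\sqrt{k/m}\big). \tag{6}
$$

*(ii) Suppose instead that (1) holds with $\varepsilon_{i,t}\equiv0$, arbitrary autoregressive coefficients and an arbitrary factor path, and take $d_s=0$ in $D$. Suppose the $\Lambda_{G_j}$ are nonsingular and the matrix with rows $(f_t',\dots,f_{t-D+1}')$, $D<t\le T$, has full column rank. Then $\hat Y=Y(0)$ for every $k$.*

The leading term in part (i) has mean zero given the factor path and all pre-treatment data. Its standard deviation is of order $|\Psi'\pi|$, so $\sqrt{k/m}$ is a relative error.

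With Gaussian shocks, no predictor that is unbiased for every factor path has a smaller variance, even if the parameters are known. Indeed, the donors' post-treatment cycles then form a Gaussian linear model for the $f_t$, in which generalized least squares is minimum variance unbiased. The treated unit's post-treatment shocks are independent of those cycles and of the past.

In the specification of SXX, $\psi_j=0$ for $0<j<h$. For $T<t\le T+h$ and strictly stationary factors, (6) becomes

$$
\hat Y_{1,t}-Y_{1,t}(0)=\sum_{i\ge2}w_i\varepsilon_{i,t}-\varepsilon_{1,t}+O_p\big(\sqrt{\log T/T}\big).
$$

This is a factor-free expansion of the kind stated in (2), with an explicit rate and without perfect fit.

For inference, form $\hat\Psi$ from the estimated own-lag coefficients of the treated unit, and put

$$
\widehat{\rm se}^2=\big(\hat\sigma_1^2+\hat\omega_1'\hat{\mathcal I}^{-1}\hat\omega_1\big)\,|\hat\Psi'\pi|^2.
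$$

**Corollary 1.** *Under the conditions of Theorem 1(i), $\pi'\{\hat Y-Y(0)\}/\widehat{\rm se}\to_dN(0,1)$ in each of two cases: (a) the $\varepsilon_{i,t}$ are Gaussian; (b) $\pi=(1/k,\dots,1/k)'$ and $k\to\infty$.*

In case (b), the interval $k^{-1}\sum_{t=T+1}^{T+k}\{Y_{1,t}(1)-\hat Y_{1,t}\}\pm1.96\,\widehat{\rm se}$ covers the realized average effect with probability tending to $0.95$. Its length need not shrink, because a unit root in $a_1$ makes the treated unit's own shocks accumulate.

The next theorem shows that the remainder in (6) is optimal, even for an estimator that observes the factors.

**Theorem 2.** *Fix case (a), with any $\kappa$, or case (b) of Assumption 3. Let $L=d_s=1$, $q\ge1$ and $N\ge3$. There is an absolute constant $c>0$ such that the following holds for all large $T$ and all $1\le k\le T$. For every estimator $\tilde Y$ based on the observed outcomes and the paths of $f$ and $g$, some model satisfying Assumptions 1–3, with bounded factors and standard normal $\varepsilon_{i,t}$, has*

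$$
P\Big(\Big|\tilde Y-Y_{1,T+k}(0)-\sum_{j<k}\psi_j\xi_{T+k-j}\Big|\ge c\,\bar\psi_k\min\{1,\sqrt{k/m}\}\Big)\ge\frac1{100}.
$$

*Some such model also has $E\{\tilde Y-Y_{1,T+k}(0)\}^2\ge\bar\psi_k^2\,(1+c\min\{1,k/m\})$.*

In the difficult models, the treated unit has a root near $1-1/m$, and the factor builds up during the last $m$ periods before the event. The treated unit then enters the post-treatment period far from its usual level. The data say little about how quickly it would have returned.

### 3.3 Discussion of the Donor Groups

For Lebesgue-almost every fixed set of loadings, any three disjoint groups of size $L$ have nonsingular loading matrices. The groups and $L$ can also be selected from the data.

Take a fixed finite pool of donors. For disjoint groups $G,H$ of equal size in the pool, regress their pre-treatment outcomes on $1,t,\dots,t^d$ and $q$ lags of the units in $G\cup H$. Let $\hat\rho(G,H)$ be the smallest canonical correlation between the two sets of residuals. Select three disjoint groups of the largest common size for which all three pairwise values of $\hat\rho$ exceed $T^{-1/4}$.

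**Lemma 1.** *Suppose the loadings in the pool do not vary with $T$, and Assumptions 1–3 hold for some three groups in the pool. Then Theorem 1(i) and Corollary 1 hold with the selected groups.*

Some of our conditions are stronger than those stated by SXX. We use four moments instead of two when $N$ is bounded, we need three groups of informative donors, and (5) strengthens their nondegeneracy condition on the factors. We retain their finite-lag trend and their independent idiosyncratic shocks. As in their definition of the weights, ours are not restricted to the simplex.

## 4 Conclusion

Fitting the filter and the loadings together gives a counterfactual that matches an efficient unbiased oracle under imperfect fit, with or without cointegration. Over the models considered here, the horizon up to which this is possible is set by the dependence in the unmodeled part of the factors. It is of order $T$ under short memory, $T/\log T$ under stationarity alone, and $\sqrt T$ without restrictions.

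Apart from the exact recovery result, the guarantees for the estimator are asymptotic, and we have not examined its performance in samples as short as annual national accounts. Cross-sectionally dependent shocks and growing lag orders also remain open.

## References

Bartlett, M. S. (1937). The statistical conception of mental factors. *British Journal of Psychology* 28.

Chen, X., D. Kane, E. Price, and Z. Song (2016). Fourier-sparse interpolation without a frequency gap. *FOCS*.

Chernozhukov, V., K. Wüthrich, and Y. Zhu (2018). Debiasing and $t$-tests for synthetic control inference on average causal effects. arXiv:1812.10820.

Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. *Journal of the American Statistical Association* 116.

Ferman, B. and C. Pinto (2021). Synthetic controls with imperfect pretreatment fit. *Quantitative Economics* 12.

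Fry, J. (2024). A method of moments approach to asymptotically unbiased synthetic controls. arXiv:2312.01209.

Ghai, U., H. Lee, K. Singh, C. Zhang, and Y. Zhang (2020). No-regret prediction in marginally stable systems. *COLT*.

Gonçalves, S. and S. Ng (2024). Imputation of counterfactual outcomes when the errors are predictable. *Journal of Business & Economic Statistics* 42.

Hamilton, J. D. (2018). Why you should never use the Hodrick–Prescott filter. *Review of Economics and Statistics* 100.

Ihara, M. and Y. Kano (1986). A new estimator of the uniqueness in factor analysis. *Psychometrika* 51.

Ing, C.-K., J.-L. Lin, and S.-H. Yu (2009). Toward optimal multistep forecasts in non-stationary autoregressions. *Bernoulli* 15.

Lai, T. L. and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.

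Liu, Z. and Y. Xu (2026a). The harmonic synthetic control method. arXiv:2605.20359.

Liu, Z. and Y. Xu (2026b). Unit-level conformal inference for panel counterfactuals. arXiv:2611.19209.

Madansky, A. (1964). Instrumental variables in factor analysis. *Psychometrika* 29.

Masini, R. and M. C. Medeiros (2021). Counterfactual analysis with artificial controls: Inference, high dimensions, and nonstationarity. *Journal of the American Statistical Association* 116.

Masini, R. and M. C. Medeiros (2022). Counterfactual analysis and inference with nonstationary data. *Journal of Business & Economic Statistics* 40.

Shi, X., K. Q. Li, W. Miao, M. Hu, and E. Tchetgen Tchetgen (2021). Theory for identification and inference with synthetic controls: A proximal causal inference framework. arXiv:2108.13935.

Shi, Z., J. Xi, and H. Xie (2025). A synthetic business cycle approach to counterfactual analysis with nonstationary macroeconomic data. arXiv:2505.22388.

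Simchowitz, M., H. Mania, S. Tu, M. I. Jordan, and B. Recht (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*.

Spruk, R. (2026). Honest inference for synthetic controls with imperfect fit: Time-split validity and the choice of anchor. arXiv:2610.32383.

Tsiamis, A. and G. Pappas (2020). Online learning of the Kalman filter with logarithmic regret. Preprint.

## Appendix A. Proofs for Theoretical Results

We write $Y_{1,t}$ for $Y_{1,t}(0)$ and take $T$ large. The constants $c,C>0$ depend only on the fixed quantities in the assumptions, and never on $i$, $N$, $k$ or $T$. A subscript $\mathcal G$ denotes conditioning on $\mathcal G$, and $\mathcal E\in\mathcal G$ is the event in Assumption 2(ii).

In this appendix $p\ge4$ is any fixed order for which the moments of the shocks are bounded, and constants may depend on it. If $X$ is an affine function of the shocks with $\mathcal G$-measurable coefficients, the Marcinkiewicz–Zygmund and Minkowski inequalities give

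$$
E_{\mathcal G}|X|^p\le C\,(E_{\mathcal G}X^2)^{p/2}. \tag{A.1}
$$

The same holds after further conditioning on some of the shocks.

For the four lemmas below, fix a unit $i$ and drop its index. Let $z_t\in\mathbb R^D$ contain $1,t,\dots,t^d$, the vector $s_t$, and $Y_{l,t},\dots,Y_{l,t-q}$ for $l\in\{i\}\cup G\cup H$, with $Y_{l,-q}=0$. Let $e_t$ contain $\nu_t$ and the corresponding $\varepsilon_{l,t}/\sigma_l$. Since $g_t$ enters (1) in the same place as the idiosyncratic shock,

$$
z_t=\mathbf Az_{t-1}+\mathbf B(e_t+\Lambda^*g_t).
$$

The rows of $\Lambda^*$ are zero or $\lambda_l'/\sigma_l$, so $\|\Lambda^*\|\le C$. The matrix $\mathbf A$ is block triangular with spectral radius at most one. Put

$$
\Gamma_n=\sum_{s<n}\mathbf A^s\mathbf B\mathbf B'(\mathbf A^s)',\qquad \bar z_t=E_{\mathcal G}z_t,\qquad 
\bar V=\sum_{t=1}^TE_{\mathcal G}z_tz_t'=\sum_{t=1}^T(\Gamma_t+\bar z_t\bar z_t').
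$$

We write $\Gamma_T^{-1/2}$ for the pseudoinverse of $\Gamma_T^{1/2}$.

**Lemma A.1.** *For $n\ge1$, write $\det(I-x\mathbf A^n)=\sum_{j=0}^D\beta_{n,j}x^j$. Then $\beta_{n,0}=1$ and $\sum_j|\beta_{n,j}|\le2^D$. Moreover:*

*(i) There are nonrandom matrices $\Theta_{n,s}$ with $\sum_{s<Dn}\Theta_{n,s}\Theta_{n,s}'\preceq4^D\Gamma_{Dn}$ such that, for $t\ge Dn$,*

$$
\sum_{j=0}^D\beta_{n,j}z_{t-jn}=\sum_{s<Dn}\Theta_{n,s}(e_{t-s}+\Lambda^*g_{t-s}). \tag{A.2}
$$

*(ii) $\Gamma_{M'}\preceq C(M'/M)^C\Gamma_M$ for $D\le M\le M'$. Consequently $\bar V\succeq cT\Gamma_T+\sum_{t=1}^T\bar z_t\bar z_t'$.*

*Proof.* The eigenvalues of $\mathbf A^n$ lie in the closed unit disc, so $|\beta_{n,j}|\le\binom Dj$. By the Cayley–Hamilton theorem,

$$
\sum_{j=0}^D\beta_{n,j}\mathbf A^{s-jn}=0\qquad(s\ge Dn). \tag{A.3}
$$

Express each $z_{t-jn}$ through $z_{t-Dn}$ and the later inputs. The coefficient on $z_{t-Dn}$ vanishes by (A.3). This gives (A.2) with $\Theta_{n,s}=\sum_{j:\,jn\le s}\beta_{n,j}\mathbf A^{s-jn}\mathbf B$. Minkowski's inequality gives the bound on these matrices.

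For (ii), take $n=\lfloor M/D\rfloor\ge M/(2D)$. For $M\le s<M+n$, equation (A.3) expresses $\mathbf A^s$ through powers below $M$. Minkowski's inequality then gives $\Gamma_{M+n}\preceq(1+4^D)\Gamma_M$. Each such step multiplies the index by at least $1+1/(2D)$, so iteration proves the first claim. The second follows from $\sum_{t\le T}\Gamma_t\succeq(T/2)\Gamma_{\lceil T/2\rceil}$. ∎

Let $y_t=(z_t',g_t')'$, and let $U\in[1,\infty]$ be the smallest number such that

$$
\sum_{t=1}^TE_{\mathcal G}y_ty_t'\preceq U\sum_{t=1}^Ty_ty_t'. \tag{A.4}
$$

The vectors $z_t$, $W_t$ and $(x_t',f_t')'$ are linear functions of $y_t$, so (A.4) applies to them as well.

**Lemma A.2.** *$P_{\mathcal G}(U>u)\le Cu^{-p/4}$ for $1\le u\le T$.*

*Proof.* Condition on $\mathcal G$. We may assume that $u$ exceeds a large constant. For $b=(b_z',b_g')'$, let $y(b)=(b'y_t)_{t=1}^T$, with mean $\bar y(b)$ and centered part $\tilde y(b)$. Put $\gamma(b)^2=Tb_z'\Gamma_Tb_z$. Then $E|\tilde y(b)|^2\le\gamma(b)^2$. Also $|\tilde y(b)|\le\Xi\gamma(b)$ for all $b$, where

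$$
\Xi^2=T^{-1}\sum_{t=1}^T|\Gamma_T^{-1/2}(z_t-\bar z_t)|^2.
$$

By (A.1), $E\,\Xi^p\le C$. With $\rho=u^{1/4}$, this gives $P(\Xi>\rho)\le Cu^{-p/4}$.

Take $J=\lceil(\log u)^2\rceil$ consecutive blocks of length $n=\lfloor T/J\rfloor\ge2D$. Fix $b$ with $\gamma(b)=1$. Given all earlier shocks, the sum of $(b'y_t)^2$ over a block has mean at least $\sum_{s=1}^nb_z'\Gamma_sb_z$. By Lemma A.1(ii), this is at least $8\eta^2$, where $\eta=cJ^{-C}\le1$.

By (A.1) and Minkowski's inequality, the conditional second moment of this sum is at most $C$ times its squared mean. The Paley–Zygmund inequality shows that the sum is at least $4\eta^2$ with conditional probability at least some $c_0>0$. Hence

$$
P(|y(b)|<2\eta)\le(1-c_0)^J.
$$

Consider the set $\mathcal B=\{b:\gamma(b)=1,\ |\bar y(b)|\le\rho+1\}$ with the seminorm $(|\bar y(b)|^2+\gamma(b)^2)^{1/2}$. It contains an $\eta/(1+\rho)$-net of at most $(C\rho^2/\eta)^{D+L}$ points. Suppose that $\Xi\le\rho$ and that $|y(b)|\ge2\eta$ on the net. Then $|y(b)|\ge\eta$ on $\mathcal B$. If $\gamma(b)=1$ and $b\notin\mathcal B$, then $|y(b)|\ge|\bar y(b)|-\rho\ge1$. So for every $b$,

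$$
\gamma(b)\le|y(b)|/\eta,\qquad|\bar y(b)|\le(1+\rho/\eta)|y(b)|.
$$

These inequalities give $U\le5\rho^2/\eta^2\le u$. The supposition fails with probability at most

$$
Cu^{-p/4}+(C\rho^2/\eta)^{D+L}(1-c_0)^J\le Cu^{-p/4}.\qquad∎
$$

The next lemma is where the scale $m$ arises. Define $\bar S=\sum_{t=T+1}^{T+k}\ell(z_t;\bar V)$. By (A.4), the leverage in Step 2 satisfies $S\le U\bar S$ when $U<\infty$.

**Lemma A.3.** *$E\min(\bar S,1)\le Ck/m$.*

*Proof.* We may assume $k\le m/(4D)$. Put $M=\lfloor m/(4D)\rfloor$ in case (a) of Assumption 3 and $M=\lfloor T/(4D)\rfloor$ in case (b). In both cases $M\ge k$ and $M\ge cm$.

Let $M<n\le2M$ and $T<t\le T+k$. Then $Dn\le T/2$, and the dates $t-n,\dots,t-Dn$ lie in $\{1,\dots,T\}$. By (A.2),

$$
z_t=-\sum_{j=1}^D\beta_{n,j}z_{t-jn}+\tilde e_t+\tilde g_t,\qquad 
\tilde e_t=\sum_{s<Dn}\Theta_{n,s}e_{t-s},\quad \tilde g_t=\sum_{s<Dn}\Theta_{n,s}\Lambda^*g_{t-s}.
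$$

Thus $\bar S\le3(S^{(1)}_n+S^{(2)}_n+S^{(3)}_n)$, where the three terms sum $\ell(\cdot;\bar V)$ of the three pieces over $t$. We bound each term and average over $n$.

For fixed $t$ and $j\ge1$, the map $n\mapsto t-jn$ is injective. Also $\sum_{s=1}^TE_{\mathcal G}\ell(z_s;\bar V)=\operatorname{rank}\bar V\le D$. Therefore $M^{-1}\sum_nES^{(1)}_n\le Ck/M$.

Lemma A.1 gives $\bar V\succeq cT\Gamma_T$. It also shows that the columns of $\Theta_{n,s}$ lie in the range of $\Gamma_T$, and that

$$
\sum_{s<Dn}\|\Gamma_T^{-1/2}\Theta_{n,s}\|_F^2\le C. \tag{A.5}
$$

Hence $ES^{(2)}_n\le Ck/T$.

Put $\check g_t=\Gamma_T^{-1/2}\tilde g_t$. In case (a), (A.5) gives $E|\check g_t|^2\le Cm^{2\kappa}$. So $ES^{(3)}_n\le Ckm^{2\kappa}/T=Ck/m$, which completes this case.

In case (b), the sequence $(\check g_t)_{t\ge Dn}$ is strictly stationary, and $|\check g_t|^2\le CT$ by (A.5). Taking $E_{\mathcal G}$ in (A.2) gives $\tilde g_t=\sum_j\beta_{n,j}\bar z_{t-jn}$. Hence

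$$
\sum_{T/2<t\le T}\tilde g_t\tilde g_t'\preceq4^D\sum_{t=1}^T\bar z_t\bar z_t'.
$$

By Lemma A.1(ii), it follows that

$$
\ell(\tilde g_t;\bar V)\le C\,\check g_t'\Big(I+\sum_{T/2<s\le T}\check g_s\check g_s'\Big)^{-1}\check g_t.
$$

Let $J=\lfloor T/(2k)\rfloor$, and divide the dates in $(T-Jk,T+k]$ into $J+1$ blocks of length $k$. Let $O_j$ be the sum of $\check g_t\check g_t'$ over block $j$. Put $V_j=I+O_1+\dots+O_j$, $V_0=I$ and $X_j=\operatorname{tr}(V_{j-1}^{-1}O_j)$. Then $S^{(3)}_n\le CX_{J+1}$.

Deleting early blocks from $V_J$ can only increase $X_{J+1}$. Stationarity therefore gives $E\min(X_{J+1},1)\le E\min(X_j,1)$ for every $j\le J+1$. Finally,

$$
\min(X_j,1)\le2\log(1+X_j)\le2\log(\det V_j/\det V_{j-1}).
$$

The right-hand sides sum to $2\log\det V_{J+1}\le C\log T$. Thus $E\min(S_n^{(3)},1)\le C\log T/(J+1)\le Ck/m$. ∎

Let $r$ and $\hat r$ be the pre-treatment vectors of $r_t$ and $\hat r_t$. Let $r^+$ and $\hat r^+$ be the post-treatment vectors. Since $\hat r_t-r_t=-(\hat\theta-\theta)'W_t$, whenever $S<\infty$ we have

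$$
|\hat r^+-r^+|^2\le S\,|\hat r-r|^2. \tag{A.6}
$$

**Lemma A.4.** *There is a random variable $Z\ge U$ with $P(Z>u)\le Cu^{-p/4}$ for $1\le u\le T$ such that, on $\mathcal E\cap\{Z\le T^{1/8}\}$,*

$$
|\hat r-r|\le CZ^2,\qquad|\hat\omega-\omega|+|\hat\sigma^2-\sigma^2|\le CZ^2/\sqrt T.
$$

*Proof.* Let $X,F,Y_G,Y_H$ be the pre-treatment data matrices. Let $\varepsilon$ be the matrix of shocks of the $2L+1$ units involved, and $\Sigma$ the diagonal matrix of their variances. Let $M_X$ project off the columns of $X$, and let $P$ project onto the columns of $[X,F]$.

*Definition of $Z$.* With $\chi_t=(x_t',f_t')'$, let $Z$ be the maximum of $U$ and

$$
\sum_l\ell\Big(\sum_{t=1}^T\chi_t\varepsilon_{l,t};\ \sum_{t=1}^TE_{\mathcal G}\chi_t\chi_t'\Big),\qquad T^{-1/2}\|\varepsilon'\varepsilon-T\Sigma\|.
$$

For $\mathcal G$-measurable $b$, the terms $b'\chi_t\varepsilon_{l,t}$ are martingale differences, and $\varepsilon_{l,t}$ is independent of $\chi_t$. The Burkholder and Minkowski inequalities and (A.1) give

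$$
E_{\mathcal G}\Big|\sum_tb'\chi_t\varepsilon_{l,t}\Big|^p\le C\Big(\sum_tE_{\mathcal G}(b'\chi_t)^2\Big)^{p/2}.
$$

So the first quantity has a bounded moment of order $p/2$. The second does too, by the Marcinkiewicz–Zygmund inequality. With Lemma A.2, this proves the tail bound.

By (A.4), $\|P\varepsilon\|\le Z$. On $\{Z\le T^{1/8}\}$ we therefore have

$$
\|P\varepsilon\|\le Z,\qquad\|\varepsilon\|\le C\sqrt T,\qquad\|\varepsilon'M_X\varepsilon-T\Sigma\|\le2Z\sqrt T. \tag{A.7}
$$

*Strength of the instruments.* Take a unit vector $v$ and any $b$. For some $\tilde b$,

$$
v'f_t-b'x_t=v'g_t+v'RQ\nu_t+\tilde b'z_{t-1}.
$$

Given $\mathcal G$, this has variance at least $|Q'R'v|^2$ and mean $\zeta_t=v'g_t+\tilde b'\bar z_{t-1}$. By (A.2) with $n=1$, there are vectors $b_j$ such that

$$
\sum_{j=0}^D\beta_{1,j}\zeta_{t-j}=v'g_t-\sum_{j=1}^Db_j'g_{t-j}\qquad(t>D).
$$

The squares of the left side, summed over $D<t\le T$, total at most $4^D\sum_{t=1}^T\zeta_t^2$. Thus (5) gives $\sum_tE_{\mathcal G}(v'f_t-b'x_t)^2\ge cT$ on $\mathcal E$. Applying (A.4) and minimizing over $b$ yields

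$$
\Omega:=F'M_XF\succeq(cT/Z)I.
$$

*The estimating equations.* The matrix $O=M_XF\Omega^{-1/2}$ has orthonormal columns. By (1),

$$
M_XY_G=(O+E_G)\Omega^{1/2}\Lambda_G',\qquad E_G=M_X\varepsilon_G(\Lambda_G')^{-1}\Omega^{-1/2},
$$

and likewise for $H$. The sets $\{i\}$, $G$ and $H$ are disjoint. So (A.7) and $\|\Omega^{-1/2}\|\le C\sqrt{Z/T}$ give

$$
\|E_G\|+\|E_H\|\le C\sqrt Z,\qquad\|(O+E_H)'(O+E_G)-I\|\le CZ^2/\sqrt T\le\tfrac12, \tag{A.8}
$$

and $|(O+E_H)'r|\le CZ^{3/2}$.

Put $\Delta=\Omega^{1/2}\Lambda_G'(\hat\omega-\omega)$. The equations $X'\hat r=0$ and $Y_H'\hat r=0$ are equivalent to

$$
\hat r=M_Xr-(O+E_G)\Delta,\qquad(O+E_H)'(O+E_G)\Delta=(O+E_H)'r.
$$

They have a solution, and $|\Delta|\le CZ^{3/2}$. The bounds on $\hat\omega$ and $\hat r$ follow, using $|r-M_Xr|\le CZ$.

Finally, (3) also holds with $H$ in place of $G$, with error $r^H=\varepsilon_i-\varepsilon_H(\Lambda_H')^{-1}\lambda_i$. Since $\hat r$ is orthogonal to $X$ and $Y_H$,

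$$
T\hat\sigma^2=(r^H)'\hat r=(r^H)'r+(r^H)'(\hat r-r).
$$

The first term is within $CZ\sqrt T$ of $T\sigma^2$. The second is at most $CZ^2\sqrt T$ in absolute value. ∎

**Proof of Theorem 1(i).** Restore the unit index and put $\delta=\sqrt{k/m}$, so that $T^{-1/2}\le\delta\to0$. For any single unit, Lemmas A.3 and A.4 and (A.6) give

$$
|\hat r_i-r_i|=O_p(1),\qquad|\hat r_i^+-r_i^+|+|\hat\omega_i-\omega_i|+|\hat\sigma_i^2-\sigma_i^2|=O_p(\delta). \tag{A.9}
$$

*The error recursion.* For $i\in\mathcal J$, put $h_i=\omega_i/\sigma_i^2$. Put $\hat h_i=\hat\omega_i/\hat\sigma_i^2$ if $i$ is kept and $\hat h_i=0$ otherwise. Subtracting $Y_{1,t}=\hat\theta_1'W_{1,t}+\hat r_{1,t}$ from Step 4 shows that, with probability tending to one,

$$
\hat Y-Y(0)=\hat\Psi\hat\xi,\qquad\hat\xi_t=\hat\omega_1'\hat{\mathcal I}^{-1}\sum_{i\in\mathcal J}\hat h_i\hat r_{i,t}-\hat r_{1,t}. \tag{A.10}
$$

The population counterpart of $\hat{\mathcal I}$ is

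$$
\mathcal I=\operatorname{diag}(\sigma_l^{-2})_{l\in G_1}+\sum_{i\in\mathcal J}h_i\omega_i'
=(\Lambda_{G_1}')^{-1}\Big(\sum_{i\ge2}\frac{\lambda_i\lambda_i'}{\sigma_i^2}\Big)\Lambda_{G_1}^{-1}\succeq cNI.
$$

For $i\in\mathcal J$ we have $w_i=\omega_1'\mathcal I^{-1}h_i$. The identity $\sum_{i\ge2}w_i\lambda_i=\lambda_1$ gives $(w_l)_{l\in G_1}=\omega_1-\sum_{i\in\mathcal J}w_i\omega_i$. Therefore

$$
\xi_t=\omega_1'\mathcal I^{-1}\sum_{i\in\mathcal J}h_ir_{i,t}-r_{1,t}. \tag{A.11}
$$

*Summing over donors.* Let $v\in\mathbb R^k$ be a unit vector determined by the pre-treatment data. It is independent of $r_i^+$, so $E|v'r_i^+|^4\le C$. Define

$$
\mathfrak e_i=\|\hat h_i\hat\omega_i'-h_i\omega_i'\|+|\hat h_i\,v'\hat r_i^+-h_i\,v'r_i^+|.
$$

We claim that, on $\mathcal E\cap\{Z_i\le T^{1/8}\}$,

$$
\mathfrak e_i\le CZ_i^3\,(1+|v'r_i^+|)\,\big\{T^{-1/2}+\min(\bar S_i,1)^{1/2}\big\}. \tag{A.12}
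$$

On this event the first three conditions of Step 2 hold, by Lemma A.4 and (A.7). If $S_i\le1$, the donor is kept and $S_i\le Z_i\min(\bar S_i,1)$. Then (A.12) follows from Lemma A.4 and (A.6). If $S_i>1$, then $\hat h_i=0$ and $Z_i\min(\bar S_i,1)\ge1$, so (A.12) holds again.

If $N$ is bounded, then $\max_iZ_i=O_p(1)$. In that case (A.12) and Lemma A.3 give $N^{-1}\sum_i\mathfrak e_i=O_p(\delta)$.

If $N$ is unbounded, take $p=320$. The tail bound gives $E[Z_i^{12};Z_i\le T^{1/8}]\le C$. Hölder's inequality with exponents $4,4,2$ and Lemma A.3 then show that

$$
E[\mathfrak e_i;\ \mathcal E,\ Z_i\le T^{1/8}]\le C\delta.
$$

On the whole sample space, Step 2 and (A.6) give $\mathfrak e_i\le CT^3(1+|r_i|+|v'r_i^+|)$. By the Cauchy–Schwarz inequality,

$$
E[\mathfrak e_i;\ Z_i>T^{1/8}]\le CT^4\,T^{-p/64}\le C\delta.
$$

Since $P(\mathcal E)\to1$, Markov's inequality again gives $N^{-1}\sum_i\mathfrak e_i=O_p(\delta)$.

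Together with (A.9) for the units in $G_1$, this shows that $\|\hat{\mathcal I}-\mathcal I\|/N=O_p(\delta)$. Hence $N\|\hat{\mathcal I}^{-1}-\mathcal I^{-1}\|=O_p(\delta)$. Also $N^{-1}\sum_ih_iv'r_i^+=O_p(1)$. Comparing (A.10) with (A.11), and using (A.9) for unit 1, we obtain

$$
v'(\hat\xi-\xi)=O_p(\delta). \tag{A.13}
$$

*The estimated impulse responses.* For a fixed coefficient vector $b$ on $W_{1,t}$, let $b_1,\dots,b_q$ be its own-lag coordinates. Put $\upsilon_s(b)=\sum_jb_j\psi_{s-j}$, with $\psi_j=0$ for $j<0$. The donors do not depend on the treated unit's shocks. So for $0\le s<t$, the coefficient of $\varepsilon_{1,t-s}$ in $b'W_{1,t}$ is $\upsilon_s(b)$. By (A.4), simultaneously for all $b$,

$$
\sigma_1^2(T-k)\sum_{s<k}\upsilon_s(b)^2\le b'\Big(\sum_{t=1}^TE_{\mathcal G}W_{1,t}W_{1,t}'\Big)b\le U_1\sum_{t=1}^T(b'W_{1,t})^2.
$$

Take $b=\hat\theta_1-\theta_1$. The right side is $U_1|\hat r_1-r_1|^2=O_p(1)$, so $\sum_{s<k}|\upsilon_s(b)|=O_p(\sqrt{k/T})$.

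Let $\Upsilon$ be the lower triangular matrix with entries $\upsilon_{t-s}(b)$. Then $\|\Upsilon\|=O_p(\delta)$ and $\hat\Psi^{-1}\Psi=I-\Upsilon$. Thus $\hat\Psi'\pi=(I-\Upsilon')^{-1}\Psi'\pi$, and

$$
|\hat\Psi'\pi-\Psi'\pi|=O_p(\delta|\Psi'\pi|). \tag{A.14}
$$

Finally, write

$$
\pi'\{\hat Y-Y(0)\}-\pi'\Psi\xi=\pi'\hat\Psi(\hat\xi-\xi)+\pi'(\hat\Psi-\Psi)\xi.
$$

The first term is $O_p(\delta|\Psi'\pi|)$ by (A.14) and (A.13) with $v=\hat\Psi'\pi/|\hat\Psi'\pi|$. Given the pre-treatment data, the second has mean zero and variance at most $C|\hat\Psi'\pi-\Psi'\pi|^2$. It is therefore of the same order. ∎

**Proof of Theorem 1(ii).** For each unit, $[X,Y_G]$, $[X,F]$ and $[X,Y_H]$ have the same column space. The true $\theta_i$ solves the estimating equations. For any solution, $\hat r_i$ lies in this column space and is orthogonal to it, so $\hat r_i=0$. Hence every $\hat\sigma_i^2$ is zero, and the sum in Step 4 is empty.

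For unit 1, the state satisfies $z_t=\mathbf Az_{t-1}+\mathbf B_0f_t$ for some $\mathbf B_0$, and $\hat r_{1,t}$ is a linear function of $z_t$. The Cayley–Hamilton identity behind (A.2) needs no condition on the eigenvalues. With $n=1$, it gives vectors $b_s$ such that

$$
\sum_{j=0}^D\beta_{1,j}\hat r_{1,t-j}=\sum_{s<D}b_s'f_{t-s}\qquad(t>D).
$$

The left side vanishes for $D<t\le T$, so the rank condition forces every $b_s$ to be zero. By induction, $\hat r_{1,t}=0$ for all $t>T$. A second induction in Step 4 gives $\hat Y_{1,t}=Y_{1,t}$. ∎

**Proof of Corollary 1.** We have $\operatorname{Var}\xi_t=\sigma_1^2+\omega_1'\mathcal I^{-1}\omega_1$. The proof of Theorem 1(i) therefore shows that $\widehat{\rm se}^2/\operatorname{Var}(\pi'\Psi\xi)\to_p1$. This settles case (a).

In case (b), $k\Psi'\pi=(\phi_{k-1},\dots,\phi_0)'$, where the $\phi_s$ are the coefficients of $1/\{(1-z)a_1(z)\}$. The $\xi_t$ are independent, with bounded fourth moments and variance at least $1/K$. By Lyapunov's theorem, it suffices to show that $\max_{s<k}\phi_s^2/\sum_{s<k}\phi_s^2\to0$.

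Since $\phi_s-\sum_j\alpha_{1,j}\phi_{s-j}=1$ for $s\ge0$ and $1+\sum_j|\alpha_{1,j}|\le2^q$, we have $\sum_{s<k}\phi_s^2\ge4^{-q}k$. Fix an integer $n_0$. For $s<(q+1)n_0$, the bound $|\phi_s|\le\binom{s+q}{q}$ does not grow with $k$. For $(q+1)n_0\le s<k$, apply (A.3) to the companion matrix of $(1-z)a_1(z)$. This gives $\phi_s^2\le C\sum_{j=1}^{q+1}\phi_{s-jn}^2$ for every $n\le n_0$. Averaging over $n$ yields $\phi_s^2\le(C/n_0)\sum_{j<k}\phi_j^2$. Let $k\to\infty$ and then $n_0\to\infty$. ∎

**Proof of Theorem 2.** Put $M=\max(k,m)$, so that $4\le M\le T$ and $M\ge\sqrt T$. Let $f_t=g_t+\nu_t$ with independent random signs $\nu_t$. Take zero initial values and

$$
Y_{1,t}=\alpha Y_{1,t-1}+f_t+\varepsilon_{1,t},\qquad Y_{i,t}=f_t+\varepsilon_{i,t}\quad(i\ge2),
$$

where $\alpha\in\mathcal A=[1-2/M,\,1-1/M]$. Set $Y_{1,t}(1)=0$. Assumptions 1 and 2 hold, and $w_i=1/N$. With $\bar Y_t$ the donor average, the oracle prediction is

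$$
Y^*_\alpha=Y_{1,T+k}+\sum_{j<k}\alpha^j\xi_{T+k-j}=\alpha^kY_{1,T}+\sum_{j<k}\alpha^j\bar Y_{T+k-j}.
$$

We regard the last expression as a function of $\alpha$ and the data.

*The factor paths.* Call a nonnegative path *rising* if $g_t=\gamma e^{-(T-t)/M}$ for $1\le t\le T$, with $\gamma\ge\sqrt T/M$. Such a path has $\sum_{t=1}^Tg_t^2\le M\gamma^2$.

In case (a), take the rising path with $\gamma=\sqrt T/M\le1$ and $g_t=0$ after $T$. The sum of squares of any $n$ consecutive terms is at most

$$
\gamma^2\min(n,M)\le n^{2\kappa}\,T/M^{1+2\kappa}\le n^{2\kappa}.
$$

So Assumption 3(a) holds by the Cauchy–Schwarz inequality.

In case (b), let $\langle x\rangle\in\{0,\dots,2T-1\}$ be the residue of $x$ modulo $2T$. Let $\tau$ be uniform on these residues, and put $g_t=\exp(-\langle\tau-t\rangle/M)$. This process is bounded and strictly stationary. With probability at least $1/8$ we have $\langle\tau-T\rangle\le T/4$. The path is then rising, because $M\ge T/\log T$ gives

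$$
g_T\ge e^{-T/(4M)}\ge T^{-1/4}\ge\sqrt T/M.
$$

*Two nearby roots.* Condition on a rising path. For $\alpha\in\mathcal A$ and $t\le T$, we have $0\le EY_{1,t}\le Mg_t$ and $\operatorname{Var}Y_{1,t}\le2M$. Also $\alpha^s\ge1/16$ for $s\le M$. Therefore

$$
\sum_{t=1}^TEY_{1,t}^2\le M^3\gamma^2+2MT\le3M^3\gamma^2,\qquad 
EY_{1,T}\ge\frac{\lfloor M\rfloor\gamma}{16e}\ge\frac{M\gamma}{90}.
$$

Let $\eta=1/(4M^{3/2}\gamma)\le1/(4M)$, and suppose that $\alpha,\alpha+\eta\in\mathcal A$. The Kullback–Leibler divergence between the two laws of the data, including the factors, is

$$
\tfrac12\eta^2\sum_{t=1}^TE_\alpha Y_{1,t-1}^2\le3/32.
$$

By Pinsker's inequality, their total variation distance is below $1/4$.

Under $\alpha$, the difference $Y^*_{\alpha+\eta}-Y^*_\alpha$ is symmetric about its mean. Since $g\ge0$, this mean is at least

$$
\{(\alpha+\eta)^k-\alpha^k\}EY_{1,T}\ge\frac{k\eta}{16}\cdot\frac{M\gamma}{90}=\frac{k}{5760\sqrt M}=:2\Delta.
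$$

So with probability at least $1/2$ under $\alpha$, the estimator is at distance at least $\Delta$ from one of the two oracle predictions. Writing $\mathcal R(\alpha)=P_\alpha(|\tilde Y-Y^*_\alpha|\ge\Delta\mid g)$, we obtain

$$
\mathcal R(\alpha)+\mathcal R(\alpha+\eta)\ge1/4.
$$

*Averaging.* The spacing $\eta$ depends on the path, so we integrate over $\alpha$. The admissible values fill at least three quarters of $\mathcal A$. Hence the average of $\mathcal R$ over $\mathcal A$ is at least $3/32$ for every rising path. By Fubini's theorem, some nonrandom $\alpha$ has unconditional error probability at least $3/256>1/100$. Since $\bar\psi_k\le\sqrt k$, we have

$$
\Delta\ge c\,\bar\psi_k\sqrt{k/M}=c\,\bar\psi_k\min\{1,\sqrt{k/m}\}.
$$

This proves the first claim.

The same argument applies to $Y^\circ_\alpha=\alpha^kY_{1,T}+\sum_{j<k}\alpha^jf_{T+k-j}$. The difference $Y_{1,T+k}-Y^\circ_\alpha$ is independent of the data, with mean zero and variance $\bar\psi_k^2$. For some $\alpha$, therefore,

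$$
E(\tilde Y-Y_{1,T+k})^2=\bar\psi_k^2+E(\tilde Y-Y_\alpha^\circ)^2\ge\bar\psi_k^2+\Delta^2/100.\qquad∎
$$

**Proof of Lemma 1.** Lemmas A.1 and A.2 and the construction of $Z$ apply to any fixed set of units. So (A.7) holds with probability tending to one for each pair $G,H$ in the pool, with $Z=O_p(1)$.

Suppose $\Lambda_G$ and $\Lambda_H$ are nonsingular $L\times L$ matrices. The state then has dimension at most $D$, and the proof of (A.8) applies. Thus

$$
\hat\rho(G,H)\ge\big(2\|O+E_G\|\,\|O+E_H\|\big)^{-1}\ge c/Z,
$$

which exceeds $T^{-1/4}$ with probability tending to one.

Suppose instead that the rows of $\Lambda_G$ are linearly dependent, as they must be if $|G|>L$. Choose a unit vector $v$ with $\Lambda_G'v=0$, and put $a=M_XY_Gv=M_X\varepsilon_Gv$. For any unit vector $v_2$, write $M_XY_Hv_2=b_1+b_2$, where $b_1=M_XF\Lambda_H'v_2$ and $b_2=M_X\varepsilon_Hv_2$. By (A.7),

$$
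|a|^2,|b_2|^2\ge cT,\qquad|a'b_1|,|b_2'b_1|\le Z|b_1|,\qquad|a'b_2|\le2Z\sqrt T.
$$

It follows that $|b_1+b_2|^2\ge c(|b_1|^2+T)$. The correlation of $a$ with $b_1+b_2$ is thus at most $CZ/\sqrt T$, uniformly in $v_2$. Hence $\hat\rho(G,H)=O_p(T^{-1/2})$.

There are finitely many candidate triples. With probability tending to one, the selected groups therefore have size $L$ and nonsingular loading matrices. Theorem 1(i) and the consistency of $\widehat{\rm se}$ hold simultaneously for all such triples, and the leading term $\pi'\Psi\xi$ is the same for each. They consequently hold for the selected triple. ∎
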